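# Wide Two-Layer Networks can Learn Anything from Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on adversarial examples and their target labels often classifies clean data correctly. This effect, called perturbation learning, is the main evidence that adversarial perturbations carry class features. Kumano, Kera, and Yamasaki analyzed it for wide two-layer networks on arbitrary data under three conditions. We show that in their model no unconditional guarantee holds in any neighborhood of any distribution with a density. An arbitrarily small contamination leaves the attacked network nearly Bayes optimal while making its perturbations follow *any prescribed vector field*. The perturbations still fool the network and transfer to independently trained copies. A second network trained on the adversarial examples can be made to learn *any prescribed classifier*, including the opposite of the true one. For a generic distribution, every classifier is a limit of perturbation learning. We also give an explicit example of polynomial size in which all three conditions hold and the second network is wrong on nearly all inputs.

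## 1 Introduction

The feature hypothesis [1] states that adversarial perturbations consist of class features. It would explain why they change predictions and why they transfer between models. Its main support is an experiment. A teacher $f$ is attacked toward target labels, and a student $g$ is trained only on the resulting examples and targets. The student then classifies clean data well.

Kumano, Kera, and Yamasaki gave the first theory of this experiment, for nearly orthogonal samples [2]. They then treated wide two-layer networks on arbitrary data [3]. The main theorems of [3] assert that $f$ and $g$ agree wherever two margin conditions and an *agreement condition* hold. The last condition postulates that two kernel sums, which stand in for $f$ and $g$, have the same sign. This leaves the central question open. Does the training procedure itself force agreement, at least on a positive fraction of inputs, or at least for well-behaved data?

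We answer this question negatively. We keep the architecture, initialization, training rule, and attack of [3], and choose only the data. Our contributions are as follows.

- **Perturbations are arbitrary.** Arbitrarily close to any distribution with a density is one on which the teacher is accurate, the attack succeeds and transfers, and the perturbations follow a prescribed field (Theorem 3.2). This gives a lower bound for all learners with a fixed sample budget and precision (Corollary 3.5).
- **Students are arbitrary.** The contamination can make the student compute any prescribed classifier (Theorem 3.3). For a generic distribution no contamination is needed (Corollary 3.4).
- **The three conditions are not sufficient.** We give a counterexample to Theorems 3.4 and 3.5 of [3] as stated (Theorem 3.6). It comes from a leading-order term missing from their formula for the perturbation, which we supply (Lemma B.1).

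## 2 Background and Related Work

### 2.1 Feature Hypothesis and Perturbation Learning

The analyses [2, 3] are the closest work, and both give sufficient conditions for success. Earlier evidence against the hypothesis is of a different kind. Nakkiran [4] designed a modified attack whose examples, in experiments, neither transfer nor support perturbation learning. Li et al. [5] found that non-robust features lose much of their usefulness under other learning paradigms. It is also known that fitting label noise creates adversarial examples [4, 6]. Our results concern the standard attack and examples that do transfer, and they control what the student learns. We know of no earlier result of this kind.

Our construction uses a known idea: a small, fast oscillation changes the gradient of a function while barely changing its values. This idea underlies Alberti's Lusin-type theorem [7]. In a similar spirit, saliency maps have been manipulated by editing the model or its objective [8, 9]. Here the oscillation must be learned from labels by ordinary gradient flow, and the gradient step must also reach the target class.

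### 2.2 Theoretical Framework: Lazy Training

Wide networks follow a kernel flow [10, 11]. Our kernel is built from the arc-cosine kernel [12], whose spectrum is known [13, 14]. Tsilivis and Kempe [15] attacked networks with the full input gradient of the kernel predictor and compared it empirically with the true gradient. Convergence of values does not imply convergence of gradients, particularly at training inputs, where the kernel has a cusp. We prove the convergence that we need.

**Table 1.** Comparison with existing work.

| | [2] | [3] | Theorems 3.2 and 3.3 |
|---|---|---|---|
| Data | Nearly orthogonal | Any, under three conditions | Near any distribution with a density |
| Perturbation | Weighted sum of samples | Weighted sum of samples | Any prescribed field |
| Student | Agrees with teacher | Agrees with teacher | Any prescribed classifier |

## 3 Theoretical Results

**Notation.** We write $\tilde x=(x,1)$ and $\operatorname{sgn}0=1$, and $e$ is a fixed unit vector. TV is the total variation distance and $W_1$ is the Wasserstein distance. Let $\mathcal P$ be the set of distributions on $\mathbb R^d\times\{\pm1\}$ whose input marginal has a density. We call $P\in\mathcal P$ *regular* if this density vanishes outside a closed ball $B$ and lies between two positive constants on $B$. The set $B_\epsilon$ consists of the points whose closed $\epsilon$-neighborhood lies in $B$. The error of $\operatorname{sgn}f$ under $P$ is $\mathrm{err}_P(f)$, and the Bayes error is $\mathrm{err}^*_P$. "For large $N$ and $m$" means for all $N\ge N_0$ and all $m\ge m_0(N)$.

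### 3.1 Problem Setup

**Networks.** Let $\phi(t)=\max(\gamma t,t)$ with $\gamma\in[0,1)$, and let
$$f(x;t)=\sum_{i=1}^m\alpha_i\phi(\langle\theta_i(t),\tilde x\rangle),\qquad\theta_i=(v_i,a_i).$$
We independently initialize $v_i\sim\mathcal N(0,I/d)$, $a_i\sim\mathcal N(0,1)$, and $\alpha_i\sim\mathcal N(0,1/m)$. The $\alpha_i$ stay fixed. The student $g$ has the same form and an independent initialization. The initial functions are $f_0$ and $g_0$.

**Training.** The loss is logistic, $\ell(t)=\ln(1+e^t)$, or the identity, $\ell(t)=t$. Gradient flow on $\{(x_n,y_n)\}_{n=1}^N$ is
$$\dot\theta_i=\frac{\alpha_i}N\sum_n y_n\ell'(-y_nf(x_n;t))\,\sigma_{i,n}(t)\,\tilde x_n,\qquad\sigma_{i,n}(t)\in\partial\phi(\langle\theta_i(t),\tilde x_n\rangle).\tag{1}$$
Our results hold for every measurable choice of solutions and subgradients, including those used in the attack.

> **Setting 3.1 (Perturbation learning [3]).** Train $f$ for time $T_f$ on $N$ i.i.d. samples. Draw independent uniform targets $y_n^{\rm adv}\in\{\pm1\}$ and put
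> $$u_n=\frac{\nabla f(x_n;T_f)}{\|\nabla f(x_n;T_f)\|},\qquad r_n=\epsilon y_n^{\rm adv}u_n,\qquad x_n^{\rm adv}=x_n+r_n,$$
> with $u_n=0$ if the gradient vanishes. Train $g$ for time $T_g$ on $\{(x_n',y_n^{\rm adv})\}$, where $x_n'=\iota x_n+r_n$. Scenario (a) is $\iota=0$, and Scenario (b) is $\iota=1$.

Below, $f$ and $g$ denote the trained networks. We write $f^\dagger$ for an independent copy of $f$, with its own sample and initialization.

### 3.2 Main Results

In results 3.2–3.5, the loss is logistic, $d\ge2$, and $\epsilon>0$ is arbitrary. To exclude trivial failures, we require a good teacher and an effective attack:
$$\text{(Accuracy)}\qquad\mathrm{err}_P(f)\le\mathrm{err}_P^*+\delta,\tag{2}$$
$$\text{(Attack)}\qquad\operatorname{sgn}f(x_n^{\rm adv})=\operatorname{sgn}f^\dagger(x_n^{\rm adv})=y_n^{\rm adv}.\tag{3}$$

> **Theorem 3.2 (Arbitrary perturbations).** Let $P\in\mathcal P$ and $\delta>0$, and let $u^*:\mathbb R^d\to S^{d-1}$ be measurable. For every sufficiently large $T_f$ there is $P'\in\mathcal P$ with $\mathrm{TV}(P,P')\le\delta$ and the following property. If the samples are drawn from $P'$, then for large $N$ and $m$ and any $n$, with probability at least $1-\delta$, (2) and (3) hold and
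> $$\|u_n-u^*(x_n)\|\le\delta.$$
> If $P$ is regular and $P(x\notin B_\epsilon)\le\delta/2$, then $P'$ can be chosen with the same input marginal as $P$.

In the last case, we only flip each label with a probability that averages at most $\delta$. The field $u^*$ may be constant, or may come from an unrelated task. Thus successful, transferable perturbations of an accurate network need not reflect its classes.

The biases $a_i$, which [3] added to the model of [2], are essential here. Without them, Euler's identity gives $\operatorname{sgn}\langle u_n,x_n\rangle=\operatorname{sgn}f(x_n)$.

> **Theorem 3.3 (Arbitrary students).** Let $P\in\mathcal P$ and $\delta>0$. In Scenario (b), let $g^*:\mathbb R^d\to\{\pm1\}$ be any measurable function. In Scenario (a), let $g^*=\operatorname{sgn}\langle w,\cdot\rangle$ for any unit vector $w$. For every sufficiently large $T_g$, and then every sufficiently large $T_f$, there is $P'\in\mathcal P$ with $\mathrm{TV}(P,P')\le\delta$ and the following property. If the samples are drawn from $P'$, then for large $N$ and $m$ and any $n$, with probability at least $1-\delta$, (2) and (3) hold and
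> $$P\big(\operatorname{sgn}g(x)\ne g^*(x)\big)\le\delta.$$
> The last sentence of Theorem 3.2 also applies.

For example, take the mean-shifted Gaussian data of [3], and let $g^*$ be the opposite of the linear Bayes classifier. In both scenarios, an arbitrarily small contamination makes $f$ and $g$ disagree on nearly all inputs.

In Scenario (b), the same choice works for every $P$ whose Bayes classifier is unique almost everywhere, and such $P$ are dense. Hence *no nonempty open subset of $(\mathcal P,\mathrm{TV})$ guarantees a positive agreement ratio for all large training times.* In fact, such behavior is typical in the sense of Baire.

> **Corollary 3.4 (Generic distributions).** Fix $\epsilon$ and a scenario. There is a residual subset of the complete metric space $(\mathcal P,\mathrm{TV})$ whose members $P$ have the following property. For every $g^*$ allowed in Theorem 3.3, there is a sequence of $(T_f,T_g,N,m)$, all tending to infinity, along which training on $P$ itself gives
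> $$\mathbb E[\mathrm{err}_P(f)]-\mathrm{err}_P^*+\Pr[(3)\text{ fails}]+\mathbb E\big[P(\operatorname{sgn}g\ne g^*)\big]\to0.\tag{4}$$

Replacing the student by another algorithm does not remove the obstruction.

> **Corollary 3.5 (Any learner).** Fix $n_0$, a cubic grid, and an algorithm that outputs a classifier from $\{(x'_n,y_n^{\rm adv})\}_{n\le n_0}$ with inputs rounded to the grid. Let $P\in\mathcal P$ and $\delta>0$. After possibly reversing all labels of $P$, the distribution $P'$ of Theorem 3.2, for a suitable constant $u^*$, can be chosen so that the algorithm has expected error at least $1/2-\delta$ under $P$ for large $N$ and $m$.

We next turn to high dimension and the identity loss. The three conditions of [3] involve
$$\hat f(z)=\frac1N\sum_ny_n\Phi(x_n,z)\langle x_n,z\rangle,\qquad\hat g(z)=\frac1{N^2}\sum_n\Phi(x_n',z)\sum_ky_k\Phi(x_n,x_k)\langle x_k,z\rangle,$$
where $\Phi(x,z)=\mathbb E[\phi'(\langle\theta_1(0),\tilde x\rangle)\phi'(\langle\theta_1(0),\tilde z\rangle)]$. For the parameters below, the conditions follow if $\hat f(z)$ and $\hat g(z)$ have the same sign and exceed $\tilde O(\sqrt d)$ in absolute value. The required width is $\tilde O(d^2)$.

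> **Theorem 3.6 (Failure under the three conditions).** Let $\ell(t)=t$, $T_f=T_g=1$, $N=d$, $m=d^6$, and $\epsilon=\epsilon_0\sqrt d$ with $0<\epsilon_0<1$. For every $\delta>0$ there are a distribution of $(t,y)$ with balanced labels and $t$ in a compact subset of $\mathbb R\setminus\{0\}$, a set $I$ with $\Pr[t\in I]\ge1-\delta$, and $c>0$, all independent of $d$, with the following property. For inputs $x=\sqrt d\,te$, in either scenario, with probability tending to one as $d\to\infty$:
>
> 1. $f$ classifies the whole support correctly, and $\operatorname{sgn}f(x_n^{\rm adv})=y_n^{\rm adv}$ for at least $(1-\delta)N$ indices.
> 2. Every $z=\sqrt d\,te$ with $t\in I$ and label $y$ satisfies
> $$y\hat f(z)\ge cd,\qquad y\hat g(z)\ge cd,\qquad y\,g(z)\le-cd.$$

### 3.3 Sketch of Proof

**Lazy training.** Let $K(x,z)=\Phi(x,z)\langle\tilde x,\tilde z\rangle$. The trained network is close to $f_0+\frac1N\sum_k\Lambda_kK(x_k,\cdot)$ for some weights $\Lambda_k$. Its gradient involves both terms of
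$$\nabla_zK(x_k,z)=\Phi(x_k,z)\,x_k+\langle\tilde x_k,\tilde z\rangle\nabla_z\Phi(x_k,z).\tag{5}$$
The second term comes from neurons whose activation at $z$ changes during training.

**Theorem 3.2.** Long training with the logistic loss approximates the log-odds of the data. We modify the log-odds in two ways. First, we plant small pockets of each class, so that for most $x$ some direction $w$ near $u^*(x)$ sends $x\pm\epsilon w$ into pockets of class $\pm$. Second, we add a sawtooth of small amplitude and high frequency $A$, which turns the gradient toward $w$.

The main difficulty is the rough initial function $f_0$. Because of it, the energy estimate gives convergence only on average, whereas the adversarial examples depend on $f$ and could land in the exceptional set. We let $A$ grow with $T_f$ so that the error in $u_n$ is $o(1/A)$. We then show that the error in $f$ is uniformly small on most balls of that radius.

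**Theorem 3.3.** We interleave the directions $e$ and $-e$ with a slight local imbalance $j(x)$. The densities of the two adversarial classes then differ by $j(z-\epsilon e)-j(z+\epsilon e)$. A telescoping sum gives this difference any prescribed sign.

**Theorem 3.6.** On a line, the teacher is proportional to $t\psi(t)$, and the two terms of (5) become $\psi$ and $t\psi'$. We arrange that $\psi>0$ and $\psi+t\psi'<0$ on most of the data.

### 3.4 Comparison with Prior Work and Limitations

**Perturbation formula.** The formula in [3] keeps only the first term of (5). Its proof treats a threshold $C_{\rm thr}$ as $\tilde\Theta(1)$, although its definition makes it of order $m^{-1/2}$. The number of neurons that change sign can therefore be of order $T_fd\sqrt m$, and they contribute at leading order. Our proofs use no theorem of [3], and our results do not contradict [2].

**Limitations.** Theorems 3.2 and 3.3 fix $d$ and give no useful bounds on $T_f$, $N$, or $m$. The contamination depends on the training times, and $T_f$ is chosen after $T_g$. Theorem 3.6 has polynomial size and equal training times, but concerns a special distribution. We treat only uniformly random targets and single-step attacks. We report no experiments and do not claim that natural image data exhibit these failures.

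## 4 Conclusion

For wide two-layer networks, an accurate teacher and a successful, transferable attack place no constraint on the classifier learned from the adversarial examples. A theory of perturbation learning that covers long training must therefore use properties of the data that an arbitrarily small contamination can destroy, or restrict the two training times.

## A Lemmas

Throughout, $B$ is a closed ball, $s=(d+1)/2$, and $H^s$ is the $L^2$ Sobolev space. Put $\Sigma=\operatorname{diag}(I/d,1)$ and $\varsigma(x)^2=\tilde x^\top\Sigma\tilde x\ge1$. Let $\vartheta(x,z)\in[0,\pi)$ be the angle between $(x,\sqrt d)$ and $(z,\sqrt d)$. The two initial preactivations differ in sign with probability $\vartheta/\pi$, so
$$\Phi=c_0-c_1\vartheta,\qquad c_0=\frac{1+\gamma^2}2,\quad c_1=\frac{(1-\gamma)^2}{2\pi},\quad\pi c_1\le c_0\le1.$$

> **Lemma A.1 (Kernel).**
>
> (a) For $x\ne z$, $\|\nabla_z\Phi(x,z)\|\le(d+\|z\|^2)^{-1/2}$. Hence $K(x,\cdot)$ is $(2\|x\|+1)$-Lipschitz.
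>
> (b) Let $\omega\sim\mathcal N(0,\Sigma)$ and $\omega^\circ=\omega-\langle\omega,\tilde z\rangle\Sigma\tilde z/\varsigma(z)^2$, and let $v^\circ$ be the first $d$ coordinates of $\omega^\circ$. For $x\ne z$,
> $$\frac{1-\gamma}{\sqrt{2\pi}\,\varsigma(z)}\,\mathbb E\big[v^\circ\phi'(\langle\omega^\circ,\tilde x\rangle)\big]=\nabla_z\Phi(x,z).$$
>
> (c) The reproducing kernel Hilbert space $\mathcal H$ of $K$ on $B$ is $H^s(B)$, with an equivalent norm.

*Proof.* (a) The differential of $z\mapsto(z,\sqrt d)/\|(z,\sqrt d)\|$ has norm at most $(d+\|z\|^2)^{-1/2}$. The Lipschitz bound follows from (5).

(b) The Gaussian $\langle\omega^\circ,\tilde x\rangle$ has standard deviation $\varsigma(x)\sin\vartheta$. Its covariance with $v^\circ$ is $q=(x-z\,\tilde x^\top\Sigma\tilde z/\varsigma(z)^2)/d$. The left side is therefore $c_1q/(\varsigma(x)\varsigma(z)\sin\vartheta)$. Differentiating $\cos\vartheta=\tilde x^\top\Sigma\tilde z/(\varsigma(x)\varsigma(z))$ gives the same value for the right side.

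(c) We use the following result [13, Appendix D; 14]. On $S^d$, the eigenvalue of the kernel $\pi-\vartheta$ on harmonics of degree $k$ is positive for $k=0$, zero for even $k\ge2$, and comparable to $k^{-(d+1)}$ for odd $k$. Thus the space of $c_0-c_1\vartheta$ consists of constants plus odd functions in $H^s(S^d)$.

The map in (a) sends $B$ diffeomorphically onto a compact subset of an open hemisphere, and every $H^s$ function there has an odd $H^s$ extension. So the space of $\Phi$ on $B$ is $H^s(B)$. Since $K=\Phi+\sum_jx_j\Phi z_j$, we get $\mathcal H=H^s+\sum_jx_jH^s=H^s$. The closed graph theorem gives equivalence of the norms. ∎

Fix a smooth compactly supported $\zeta_0$ equal to one on $B$, and put $\|f_0\|_*=\|\zeta_0f_0\|_{H^{5/4}}+\|\zeta_0f_0\|_{C^{1/2}}$.

> **Lemma A.2 (Initial function).** $\sup_m\mathbb E\|f_0\|_*<\infty$.

*Proof.* Given the hidden weights, $f_0(x)$ and $\nabla f_0(x)$ are centered Gaussians with total variance at most $\frac1m\sum_i(\langle\theta_i,\tilde x\rangle^2+\|v_i\|^2)$. All their moments are thus bounded uniformly in $m$ and locally uniformly in $x$. Morrey's embedding $W^{1,2d}\subset C^{1/2}$ bounds the Hölder norm.

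Since $a_1$ has density at most one, $\mathbb E\|\nabla f_0(x)-\nabla f_0(z)\|^2\le\mathbb E\|v_1\|^3\,\|x-z\|$. Dividing by $\|x-z\|^{d+1/2}$ and integrating over a bounded set bounds the expected squared $H^{1/4}$ seminorm of $\nabla f_0$. ∎

Fix a Schwartz function $\varphi$ whose Fourier transform is one on the unit ball and zero outside the ball of radius two. Put $\varphi_\lambda=\lambda^d\varphi(\lambda\,\cdot)$, $\Pi_\lambda E=\varphi_\lambda*E$, and $M_rE(x)=\sup_{\|z-x\|\le r}|E(z)|$.

> **Lemma A.3 (Interpolation).** For $E\in L^1\cap H^s(\mathbb R^d)$, $\lambda\ge1$, and $0<r\le1$,
> $$\|\nabla E\|_{L^1(B)}\le C\big(\lambda\|E\|_{L^1}+\lambda^{1-s}\|E\|_{H^s}\big),\qquad\|M_rE\|_{L^1(B)}\le C\big(\|E\|_{L^1}+r^s\|E\|_{H^s}\big).$$

*Proof.* For the first bound, apply Young's inequality to $\nabla\Pi_\lambda E$ and Plancherel's theorem to the remainder.

For the second, let $G$ have frequencies at most $\nu$, where $\nu\ge1/r$. Then $G=\varphi_\nu*G$, so $|G|^q\le C|\varphi_\nu|*|G|^q$ for $q=1,2$. Since $\|M_r\varphi_\nu\|_{L^1}\le C(r\nu)^d$, we get $\|M_rG\|_{L^q}\le C(r\nu)^{d/q}\|G\|_{L^q}$. Apply this with $q=1$ to $\Pi_{1/r}E$. Apply it with $q=2$ to $(\Pi_{2^j/r}-\Pi_{2^{j-1}/r})E$ for $j\ge1$, which contributes at most $C2^{j(d/2-s)}r^s\|E\|_{H^s}$. The sum converges because $s>d/2$. ∎

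For the logistic loss, $\ell'$ is the sigmoid function, so a distribution with $\Pr[y=1\mid x]=\ell'(F(x))$ has log-odds $F$.

> **Lemma A.4 (Design of the log-odds).** Let $P$ be regular, with marginal $\mu$ and $\eta(x)=P(y=1\mid x)$. Let $u^*$ be a measurable unit field and $0<\delta<1/2$. There are a unit field $w$ with finitely many values and $\|w-u^*\|\le\delta$, a compact set $\mathcal C\subset\operatorname{int}B$, and a constant $C$ with the following property. For every $A\ge1$ there is a smooth $F_A$ such that:
>
> (a) $\|F_A\|_\infty\le C$, $\|\nabla F_A\|_\infty\le CA$, $\|F_A\|_{H^s}\le CA^s$, and $\|\ell'(F_A)-\eta\|_{L^1(\mu)}\le6\delta$.
>
> (b) Outside a set of $\mu$-measure at most $4\delta$, we have $x\in\mathcal C$ and $\nabla F_A(x)=\delta Aw(x)$. If such an $x$ lies in $B_\epsilon$, then also $x\pm\epsilon w(x)\in\mathcal C$ and $\pm F_A(x\pm\epsilon w(x))\ge1$.

*Proof.* **Pockets.** Choose $J$ with $(1-\delta^2)^J\le\delta$. Since $d\ge2$, there is a finite $W\subset S^{d-1}$ without antipodal pairs that has at least $J$ elements within $\delta$ of every unit vector. Tile $\mathbb R^d$ by cubes whose diameter is less than the least distance between points of $\epsilon W\cup-\epsilon W$. Independently assign each cube to $\Omega_+$, to $\Omega_-$, or to neither, with probabilities $\delta$, $\delta$, and $1-2\delta$.

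Call $w\in W$ *admissible* for $x$ if $\|w-u^*(x)\|\le\delta$ and $x\pm\epsilon w\in\Omega_\pm$. For fixed $x$, all the points $x\pm\epsilon w$ lie in different cubes. So $x$ has no admissible direction with probability at most $\delta$. Hence there is an assignment for which the points that lie in $\Omega_+\cup\Omega_-$ or have no admissible direction have measure at most $3\delta$. Fix it. Let $w(x)$ be the first admissible direction if there is one, and otherwise the first element of $W$ within $\delta$ of $u^*(x)$.

**Sawtooth.** Choose a measurable $F^\flat$ with finitely many values that equals $\pm2$ on $\Omega_\pm$ and satisfies $|\ell'(F^\flat)-\eta|\le\delta$ elsewhere. The pair $(F^\flat,w)$ takes finitely many values $(b_j,w_j)$. For a small $\tau>0$, choose compact subsets $\mathcal C_j\subset\operatorname{int}B$ of its level sets whose union $\mathcal C$ misses at most volume $\tau$ of $B$. Take smooth $0\le\chi_j\le1$ with disjoint supports in $B$ and $\chi_j=1$ near $\mathcal C_j$. Take a smooth 1-periodic $S$ with $|S|\le1$ and $S'=1$ on $[0,1-\tau]$. Define
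$$F_A(x)=\sum_j\chi_j(x)\big(b_j+\delta S(A\langle w_j,x\rangle)\big).$$
Derivatives of order $k$ are $O(A^k)$, and interpolation gives the $H^s$ bound.

On $\mathcal C$ we have $|F_A-F^\flat|\le\delta$. There we also have $\nabla F_A=\delta Aw$, except on slabs of total volume $O(|W|\tau)$, uniformly in $A\ge1$. Since $\mu$ has a bounded density, we can choose $\tau$ so that the slabs, the set $B\setminus\mathcal C$, and its translates by $\pm\epsilon W$ have total measure at most $\delta$. This proves (b). Finally, $|\ell'(F_A)-\eta|\le2\delta$ outside a set of measure $4\delta$, which completes (a). ∎

## B Main Proof

### B.1 Lazy Training of Values and Gradients

Let $\|\tilde x\|\le R$ on $B$, let $T\ge1$, and put
$$\rho=\frac{TR^2}{\sqrt m},\qquad\Lambda_n(t)=\int_0^ty_n\ell'(-y_nf(x_n;t'))\,dt'.$$
Both losses satisfy $0<\ell'\le1$, so $|\Lambda_n(t)|\le T$ for $t\le T$.

> **Lemma B.1 (Lazy training).** The following hold with an absolute constant $C$.
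>
> (a) There is a function $Z$ of the initialization, with $\mathbb EZ\le CTR^2(\rho+\sqrt{d/m})$, such that for every training set in $B$,
> $$\sup_{t\le T,\,z\in B}\Big|f(z;t)-f_0(z)-\frac1N\sum_k\Lambda_k(t)K(x_k,z)\Big|\le Z.$$
>
> (b) Suppose that the samples are i.i.d. and independent of the initialization, with an atomless input law on $B$. Let $\pi_m=\mathbb E\min\{1,R\rho/\sin\vartheta(x_1,x_2)\}$. Let $J=1$ for the identity loss and $J=(2N+1)^N$ for the logistic loss. Then
> $$\mathbb E\Big\|\nabla f(x_n;T)-\nabla f_0(x_n)-\frac1N\sum_{k\ne n}\Lambda_k(T)\nabla_zK(x_k,x_n)\Big\|\le CTR^2\Big(\rho+\sqrt{\tfrac dm}+\tfrac1N+\sqrt{\pi_m}\Big)+C\sqrt{J\rho}.$$

*Proof.* Write $\omega_i=\theta_i(0)$, $h_i(z)=\langle\omega_i,\tilde z\rangle$, and $\Delta_i=\theta_i(t)-\omega_i$. By (1), $\|\Delta_i\|\le|\alpha_i|TR$. Each preactivation therefore moves by at most $\rho_i=|\alpha_i|TR^2$. Call neuron $i$ *critical at $z$* if $|h_i(z)|\le\rho_i$. Given $\alpha_i$, this has probability at most $\rho_i$.

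(a) Put
$$Z_1=\sup_z\sum_{i\text{ critical at }z}\alpha_i^2,\qquad Z_2=\sup_{x,z}\Big|\sum_i\alpha_i^2\phi'(h_i(x))\phi'(h_i(z))-\Phi(x,z)\Big|.$$
We use the maximal inequality for VC classes [16, Theorems 2.6.4 and 2.14.1]. It states that, for a square-integrable $G$ and sets $\mathcal A$ in a class of VC dimension $D$, the empirical means of $G1_{\mathcal A}$ over $m$ samples have expected uniform deviation at most $C\|G\|_{L^2}\sqrt{D/m}$. Here $G=m\alpha^2$, and the sets are intersections of two halfspaces in $(|\alpha|,\omega)$. Thus $\mathbb E(Z_1+Z_2)\le C(\rho+\sqrt{d/m})$.

Let $\sigma_i\in[\gamma,1]$ be any numbers that equal $\phi'(h_i(z))$ when $i$ is not critical at $z$. Integrate (1). Replacing $\sigma_i$ by $\phi'(h_i(z))$ and then $\sigma_{i,k}$ by $\phi'(h_i(x_k))$ costs at most $TRZ_1$ each time. Hence
$$\Big\|\sum_i\alpha_i\sigma_i\Delta_i-\frac1N\sum_k\Lambda_k\Phi(x_k,z)\tilde x_k\Big\|\le TR(2Z_1+Z_2).\tag{6}$$
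We have $f(z;t)-f_0(z)=\sum_i\alpha_i\sigma_i\langle\Delta_i,\tilde z\rangle$ for some such $\sigma_i$. So (a) holds with $Z=TR^2(2Z_1+Z_2)$.

(b) Condition on the sample, whose inputs are distinct almost surely. Put $z=x_n$, $h_i=h_i(z)$, and $t=T$. With the subgradients $\sigma_i$ used in the attack,
$$\nabla f(z;T)-\nabla f_0(z)=\sum_i\alpha_i\sigma_i(v_i(T)-v_i(0))+S,\qquad S=\sum_i\alpha_i(\sigma_i-\phi'(h_i))v_i(0).$$
By (6), the first sum gives the first term of (5), and omitting $k=n$ costs at most $TR/N$. We show that $S$ gives the second term.

*Decoupling.* Write $\omega_i=\omega_i^\circ+h_i\Sigma\tilde z/\varsigma(z)^2$ as in Lemma A.1(b). Then $h_i$ is independent of $(\alpha_i,\omega_i^\circ)$, and $\|\omega_i-\omega_i^\circ\|\le|h_i|$. Only critical neurons contribute to $S$, so replacing $v_i(0)$ by $v_i^\circ$ costs at most $TR^2Z_1$.

Let $\mathcal G$ be the grid of mesh $T/N$ in $[-T,T]^N$. For the identity loss, let $\mathcal G$ be the single point $(Ty_k)_k$. For $\beta\in\mathcal G$, define
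$$D_i^\beta=\frac{\alpha_i}N\sum_{k\ne n}\beta_k\langle\tilde x_k,\tilde z\rangle\phi'(\langle\omega_i^\circ,\tilde x_k\rangle),\qquad b_i=\frac1N\#\{k:|\langle\omega_i^\circ,\tilde x_k\rangle|\le2R\rho_i\}.$$
Both are functions of $(\alpha_i,\omega_i^\circ)$. We have $|D_i^\beta|\le\rho_i$, and $b_i\ge1/N$ because $k=n$ is always counted.

Let $\beta$ be a grid point nearest to $\Lambda(T)$, and let $i$ be critical at $z$. If $k$ is not counted in $b_i$, the preactivation at $x_k$ keeps the sign of $\langle\omega_i^\circ,\tilde x_k\rangle$ throughout training. Each counted index causes an error of at most $2\rho_i/N$, and rounding to the grid causes at most $\rho_i/N$ in total. Thus $|\langle\Delta_i,\tilde z\rangle-D_i^\beta|\le3\rho_ib_i$.

It follows that $\sigma_i=\phi'(h_i+D_i^\beta)$ unless $|h_i+D_i^\beta|\le3\rho_ib_i$. The equality also holds for noncritical $i$. Therefore $\|S-S^\beta\|\le TR^2Z_1+U^\beta$, where
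$$S^\beta=\sum_i\alpha_iv_i^\circ\big(\phi'(h_i+D_i^\beta)-\phi'(h_i)\big),\qquad U^\beta=\sum_i|\alpha_i|\|v_i^\circ\|\,1\{|h_i+D_i^\beta|\le3\rho_ib_i\}.$$

*Fluctuations.* For each fixed $\beta$, both are sums of i.i.d. terms. Given $(\alpha_i,\omega_i^\circ)$, a term is nonzero with probability at most $C\rho_i$. So both sums have variance at most $C\rho$. The largest deviation from the mean over $\mathcal G$ therefore has expectation at most $C\sqrt{J\rho}$.

*Means.* Integrate over $h_i$ and use Cauchy–Schwarz. This gives
$$\mathbb EU^\beta\le CTR^2\Big(\frac1N+\sqrt{\mathbb E(b_1-1/N)}\Big).$$
For $k\ne n$, the variable $\langle\omega_1^\circ,\tilde x_k\rangle$ has standard deviation at least $\sin\vartheta(x_k,z)$. By Jensen's inequality, the square root averages to at most $C\sqrt{\pi_m}$ over the sample.

Integrating over $h_i$ also gives
$$\mathbb E\big[\phi'(h_i+D_i^\beta)-\phi'(h_i)\,\big|\,\alpha_i,\omega_i^\circ\big]=\frac{(1-\gamma)D_i^\beta}{\sqrt{2\pi}\,\varsigma(z)}+O(\rho_i^2).$$
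By Lemma A.1(b),
$$\mathbb ES^\beta=\frac1N\sum_{k\ne n}\beta_k\langle\tilde x_k,\tilde z\rangle\nabla_z\Phi(x_k,z)+O(TR^2\rho).$$
Replacing the nearest grid point by $\Lambda(T)$ costs at most $TR^2/N$. Adding the errors proves (b). ∎

### B.2 Population Flow

In Sections B.2 and B.3 the loss is logistic. For a distribution $Q$ on $B\times\{\pm1\}$, let $\mathcal R(f)=\mathbb E_Q\ell(-yf(x))$, with infimum $\mathcal R^*$ over measurable $f$. The *population flow* is $\bar f_t=f_0+k_t$, where $k_0=0$ and
$$\dot k_t=\mathbb E_Q\big[y\ell'(-y\bar f_t(x))K(x,\cdot)\big].$$
This is the gradient flow in $\mathcal H$ of the smooth convex function $k\mapsto\mathcal R(f_0+k)$. For any $k\in\mathcal H$, convexity gives $\frac d{dt}\frac12\|k_t-k\|_{\mathcal H}^2\le\mathcal R(f_0+k)-\mathcal R(\bar f_t)$. Since the risk decreases along the flow,
$$\tfrac12\|k_T-k\|_{\mathcal H}^2+T\big(\mathcal R(\bar f_T)-\mathcal R^*\big)\le\tfrac12\|k\|_{\mathcal H}^2+T\big(\mathcal R(f_0+k)-\mathcal R^*\big).\tag{7}$$

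> **Lemma B.2 (Approximation by the population flow).**
>
> (a) If $\|f_0\|_*\le L$ and the training set lies in $B$ with empirical distribution $\hat Q$, then
> $$\sup_{t\le T,\,z\in B}|f(z;t)-\bar f_t(z)|\le C_{L,T,B}\big(Z+W_1(\hat Q,Q)^{1/2}\big).$$
>
> (b) Let the samples be i.i.d. from $Q\in\mathcal P$. As $m\to\infty$ and then $N\to\infty$, both this supremum and $\|\nabla f(x_n;T)-\nabla\bar f_T(x_n)\|$ tend to zero in probability.

*Proof.* (a) The functions $(x,y)\mapsto y\ell'(-y\bar f_t(x))K(x,z)$ are uniformly $1/2$-Hölder. Their integrals under $\hat Q$ and $Q$ thus differ by at most $CW_1^{1/2}$. By Lemma B.1(a), $D(t)=\sup_B|f(\cdot;t)-\bar f_t|$ satisfies $D(t)\le Z+CTW_1^{1/2}+R^2\int_0^tD$. Apply Grönwall's inequality.

(b) The first claim follows from (a) and Lemma A.2. Put $\bar\Lambda(x,y)=\int_0^Ty\ell'(-y\bar f_t(x))\,dt$. By the first claim, $\max_k|\Lambda_k(T)-\bar\Lambda(x_k,y_k)|\to0$. Given $x_n$ and the initialization, the vectors $\bar\Lambda(x_k,y_k)\nabla_zK(x_k,x_n)$ for $k\ne n$ are i.i.d. and bounded. By dominated convergence, their mean is $\nabla k_T(x_n)$. The law of large numbers and Lemma B.1(b), in which $\pi_m\to0$, finish the proof. ∎

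### B.3 Main Part

> **Proposition B.3 (Regular case).** If $P$ is regular, Theorem 3.2 holds with an unchanged input marginal, provided that (3) is required only when $x_n\in B_\epsilon$.

*Proof.* It suffices to prove this with absolute multiples of $\delta$ in place of $\delta$. Take $w$, $\mathcal C$, and $F_A$ from Lemma A.4. Define $\lambda$, $A$, and $r$ by
$$T:=T_f=\lambda^{2s},\qquad A^s=\lambda^{s-5/4},\qquad r=\lambda^{-1/8}/A.$$
Since $s\ge3/2$, we have $A\to\infty$ as $T\to\infty$. Let $P'$ have marginal $\mu$ and log-odds $F_A$. Then $\mathrm{TV}(P,P')\le6\delta$.

By Lemma A.2, choose $L$ such that $\|f_0\|_*\le L$ with probability at least $1-\delta$ for every $m$. We work on this event. Constants below do not depend on $T$, $N$, or $m$.

**Step 1: error of the population flow.** Take $Q=P'$. Put $k=F_A-\Pi_\lambda(\zeta_0f_0)$ and decompose
$$E:=\bar f_T-F_A=E_1+E_2,\qquad E_1=f_0-\Pi_\lambda(\zeta_0f_0),\quad E_2=k_T-k.$$
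The bound on $\|f_0\|_*$ and Lemmas A.1(c) and A.4(a) give, on $B$,
$$\|E_1\|_{L^2}\le C\lambda^{-5/4},\quad\|\nabla E_1\|_{L^2}\le C\lambda^{-1/4},\quad\|E_1\|_\infty\le C\lambda^{-1/2},\quad\|k\|_{\mathcal H}\le CA^s.$$
The conditional risk is convex and is minimized at $F_A$, which is bounded uniformly in $A$. Its second derivative is $\ell''\in(0,1/4]$. Hence, for any $G$,
$$c\int\min(|G|,G^2)\,d\mu\le\mathcal R(F_A+G)-\mathcal R^*\le\int G^2\,d\mu.$$
Since $f_0+k=F_A+E_1$, the right side of (7) is at most $CA^{2s}=CT\lambda^{-5/2}$. We conclude that
$$\|E_2\|_{H^s(B)}\le CA^s,\qquad\|E\|_{L^1(B)}+\|E_2\|_{L^1(B)}\le C\lambda^{-5/4}.$$
Multiply $E_2$ by a fixed smooth cutoff that is supported in $\operatorname{int}B$ and equals one near $\mathcal C$, and apply Lemma A.3. Using $rA=\lambda^{-1/8}$ and the bounds on $E_1$, we obtain, for large $\lambda$,
$$\|\nabla E\|_{L^1(\mathcal C)}\le C\lambda^{-1/4},\qquad\|M_rE\|_{L^1(\mathcal C)}\le C\lambda^{-1/8}.\tag{8}$$

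**Step 2: direction.** The input $x_n$ is independent of $E$ and has a bounded density, and $w$ takes finitely many values. By (8) and Markov's inequality, for large $T$ the following hold with probability $1-O(\delta)$:

- $x_n$ satisfies Lemma A.4(b);
- $\|\nabla E(x_n)\|\le\lambda^{-1/6}$;
- if $x_n\in B_\epsilon$, then $M_rE(x_n\pm\epsilon w(x_n))\le1/4$.

By Lemma B.2(b), for large $N$ and $m$ we may also assume that $\sup_B|f-\bar f_T|$ and $\|\nabla f(x_n)-\nabla\bar f_T(x_n)\|$ are at most $\lambda^{-1/6}$. Then
$$\|u_n-w(x_n)\|\le\frac{4\lambda^{-1/6}}{\delta A}\le\min\{\delta,\,r/\epsilon\}$$
for large $\lambda$. In particular, $\|u_n-u^*(x_n)\|\le2\delta$.

**Step 3: attack and accuracy.** Let $x_n\in B_\epsilon$. The points $x_n\pm\epsilon u_n$ lie within $r$ of $x_n\pm\epsilon w(x_n)$, so
$$\pm f(x_n\pm\epsilon u_n)\ge1-CAr-\tfrac14-\lambda^{-1/6}>0.$$
The error of $f^\dagger$ obeys the same bounds on these two balls with probability $1-O(\delta)$. This proves (3). Finally, the usual plug-in inequality gives
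$$\mathrm{err}_P(f)-\mathrm{err}_P^*\le2\|\ell'(f)-\eta\|_{L^1(\mu)}\le12\delta+C\lambda^{-1/6}.\qquad∎$$

**Proof of Theorem 3.2.** Proposition B.3 proves the theorem for regular $P$ with $P(x\notin B_\epsilon)\le\delta/2$. For general $P$, truncate the density in height and support and renormalize. Then mix in a small multiple of the uniform distribution, with arbitrary labels, on a ball containing the $\epsilon$-neighborhood of the support. This gives a regular $P_0$ with $\mathrm{TV}(P,P_0)\le\delta/8$ and $P_0(x\notin B_\epsilon)\le\delta/4$. Apply the regular case to $P_0$ with tolerance $\delta/2$. ∎

**Proof of Theorem 3.3.** By the same reduction, assume that $P$ is regular with input density $p$ and $P(x\notin B_\epsilon)\le\delta/2$. We analyze the student on a fixed larger ball that contains $B$ and all possible $x_n'$. We work on the event $\|g_0\|_*\le L$, whose probability is close to one for large $L$. We first construct an ideal training distribution $Q$ for the student.

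*Scenario (b).* Put $G=g^*1_{B_\epsilon}$ and
$$j(x)=c\,1_B(x)\sum_{k\ge0}G\big(x+(2k+1)\epsilon e\big).$$
The number of nonzero terms is bounded, so $|j|\le p$ for a small $c>0$. Let $(X,U)$ take values in $B\times\{\pm e\}$, with density $(p\pm j)/2$ on $\{U=\pm e\}$. Let $Y$ be an independent uniform sign, and let $Q$ be the law of $(X+\epsilon YU,Y)$. Its class-conditional densities satisfy
$$q_+(z)-q_-(z)=j(z-\epsilon e)-j(z+\epsilon e)=c\,g^*(z)\qquad(z\in B_\epsilon).$$
This identity, the plug-in inequality, and Pinsker's inequality give, for any $g$,
$$\frac c2\operatorname{vol}\{z\in B_\epsilon:\operatorname{sgn}g(z)\ne g^*(z)\}\le\mathrm{err}_Q(g)-\mathrm{err}_Q^*\le\sqrt{2(\mathcal R(g)-\mathcal R^*)}.\tag{9}$$

Moreover, $\mathcal R(\bar g_T)\to\mathcal R^*$ uniformly over $\|g_0\|_*\le L$. To see this, choose a continuous $G_1$ of nearly optimal risk. The functions $G_1-g_0$ form a precompact set in the uniform norm, and $\mathcal H$ is dense in that norm. So finitely many $k\in\mathcal H$ approximate all of them, and (7) applies.

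*Scenario (a).* Let $Q$ be uniform on $(\epsilon w,1)$ and $(-\epsilon w,-1)$. Then
$$\bar g_t=g_0+\Lambda_+K(\epsilon w,\cdot)-\Lambda_-K(-\epsilon w,\cdot),\qquad\dot\Lambda_\pm=\tfrac12\ell'(-M_\pm),$$
where $M_\pm=\pm g_0(\pm\epsilon w)+a\Lambda_\pm-b\Lambda_\mp$, $a=K(\epsilon w,\epsilon w)$, and $b=K(\epsilon w,-\epsilon w)$. Note that $|b|<a$.

The derivative of $\Lambda_+-\Lambda_-$ has the sign opposite to
$$M_+-M_-=g_0(\epsilon w)+g_0(-\epsilon w)+(a+b)(\Lambda_+-\Lambda_-).$$
Hence $|\Lambda_+-\Lambda_-|\le2L/(a+b)$. The sum $\Lambda=\Lambda_++\Lambda_-$ satisfies $\dot\Lambda\ge\ell'(-L-a\Lambda)$, so it tends to infinity uniformly in $g_0$. With $\Phi_\pm=\Phi(\pm\epsilon w,z)$,
$$\bar g_t(z)=O(1)+\tfrac\Lambda2\big[(\Phi_++\Phi_-)\epsilon\langle w,z\rangle+(\Phi_+-\Phi_-)\big].$$
Both terms in brackets have the sign of $\langle w,z\rangle$, and $\Phi_\pm$ are bounded below by a positive constant on $B$. So for large $t$, $g^*\bar g_t\ge1$ outside a slab of $P$-measure at most $\delta$.

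*Realization.* In either scenario, fix a large $T_g$. By the above, and since $\mathcal R$ is 1-Lipschitz in the uniform norm, there is $\tau>0$ such that $\sup|g-\bar g_{T_g}|\le\tau$ implies $P(\operatorname{sgn}g\ne g^*)\le\delta$.

Let $\delta'>0$. In Scenario (a), put $u^*\equiv w$. In Scenario (b), partition $B$ into cells of diameter at most $\delta'$. Split each cell into two parts of masses $\int_{\rm cell}(p\pm j)/2$, and put $u^*=\pm e$ on them. In both cases, for $X\sim p$ and an independent uniform sign $Y$, the law of $(\iota X+\epsilon Yu^*(X),Y)$ is within $\delta'$ of $Q$ in $W_1$.

Apply Proposition B.3 with this $u^*$ and tolerance $\delta'$. The input marginal is unchanged, and $\mathbb E\|u_n-u^*(x_n)\|\le3\delta'$. So the student's training set satisfies $\mathbb EW_1(\hat Q,Q)\le(1+3\epsilon)\delta'+o(1)$ as $N\to\infty$. For small $\delta'$, Lemma B.2(a) gives $\sup|g-\bar g_{T_g}|\le\tau$ with the required probability. Proposition B.3 also supplies (2) and (3). ∎

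**Proof of Corollary 3.4.** Fix $g^*$ and $(T_f,T_g,N,m)$. The left side of (4) is continuous in $P$, because the law of the $2N$ samples used by $f$ and $f^\dagger$ is continuous in TV. Let $O_{g^*,k}$ be the set of $P$ for which it is less than $1/k$ for some choice of the four parameters, all at least $k$. This set is open, and it is dense by Theorem 3.3.

Intersect these sets over $k$ and over a countable family of targets. In Scenario (b), use the classifiers whose positive set is a finite union of rational boxes. In Scenario (a), use a countable dense set of $w$. Under every $P\in\mathcal P$, this family approximates every allowed $g^*$ in probability. A diagonal choice gives the sequence. ∎

**Proof of Corollary 3.5.** Choose a unit vector $w$ such that $\pm\epsilon w$ lie in the interiors of rounding cells. Apply Theorem 3.2 with $u^*\equiv w$ and tolerance $\delta'$, both to $P$ and to its label reversal. With probability tending to one as $\delta'\to0$, the data seen by the algorithm can be coupled to equal the rounding of $\{(\iota X_n+\epsilon Y_nw,Y_n)\}_{n\le n_0}$. Here the $X_n$ are drawn from the common input marginal and the $Y_n$ are independent uniform signs.

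This law is the same for both labelings, and the two errors of any classifier sum to one. So for small $\delta'$, one of the two expected errors is at least $1/2-\delta$. ∎

### B.4 Proof of Theorem 3.6

**Construction.** For inputs $\sqrt d\,te$ and $\sqrt d\,t'e$, the kernel $\Phi$ equals $\Phi_1(t,t')=c_0-c_1|\arctan t-\arctan t'|$. Let $\kappa>0$ be small in terms of $\gamma$, $\epsilon_0$, and $\delta$. Constants in $O(\kappa)$ depend only on $\gamma$.

The sign of $t$ is uniform. With probability $1-\kappa^2$, let $|t|$ be uniform on $[1-\kappa,1]$ and $y=\operatorname{sgn}t$. Otherwise, let $|t|$ be uniform on $[t_*,t_*+1]$ and $y=-\operatorname{sgn}t$. Put $I=\{t:1-\kappa\le|t|\le1\}$.

For $(t',y')$ drawn from this law, averaging over the sign of $t'$ gives
$$\psi(t):=\mathbb E[y't'\Phi_1(t',t)]=\mathbb E\big[y't'\big(c_0-c_1\arctan\max(|t|,|t'|)\big)\big].$$
Thus $\psi$ is even, and for $t>0$,
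$$\psi'(t)=-\frac{c_1}{1+t^2}\,\mathbb E\big[y't'\,1\{|t'|<t\}\big].$$
The factor $c_0-c_1\arctan(\cdot)$ lies in $[\pi c_1/2,1]$. By the intermediate value theorem, we can choose $t_*=\Theta(\kappa^{-2})$ so that $\psi(1)=\kappa$. Put $F(t)=t\psi(t)$. The formula for $\psi'$ gives
$$\kappa\le\psi\le2\kappa\ \text{ on }[0,1],\qquad\psi(t)=-c_1\big(\arctan t-\tfrac\pi4\big)+O(\kappa)\ \text{ on }[1,t_*+1],\tag{10}$$
$$F'(1-\kappa+q\kappa)\le2\kappa-c_1q/3\qquad(0\le q\le1).$$
By (10), $yF(t)$ is positive and bounded away from zero on the support. Call $n$ *good* if $t_n\in I$ and $F'(t_n)\le-\kappa$. Since $F'$ is even, an index is good with probability $1-O(\kappa)$.

**Teacher.** Fix $\kappa$ and let $d\to\infty$. All clean and adversarial inputs lie in a ball $B$ with $R=O(\sqrt d)$, so $\rho=O(d^{-2})$.

The contraction principle [17, Theorem 4.12] states that applying a 1-Lipschitz function vanishing at zero to each term at most doubles the expected supremum of the absolute value of a Rademacher sum. Applied to the signs of the $\alpha_i$, it gives
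$$\mathbb E\sup_B|f_0|\le2R\,\mathbb E\Big\|\sum_i\alpha_i\theta_i(0)\Big\|=O(\sqrt d),$$
and the same holds for $g_0$.

The functions $\psi_N(t)=\frac1N\sum_ky_kt_k\Phi_1(t_k,t)$ are uniformly Lipschitz. They therefore converge to $\psi$ uniformly on bounded intervals, in probability. By Lemma B.1(a), uniformly over $\sqrt d\,te\in B$,
$$f(\sqrt d\,te)=dF(t)+o_P(d).\tag{11}$$
So $f$ classifies the support correctly.

Since $t$ has a bounded density and $\sin\vartheta(x_1,x_2)\ge c|t_1-t_2|$, we have $\pi_m=O(d^{-3/2}\log d)$. The bound in Lemma B.1(b) is therefore $o(\sqrt d)$. Also $\nabla f_0(x_n)=O_P(1)$, and each $\nabla_zK(x_k,x_n)$ is parallel to $e$. The law of large numbers gives
$$\nabla f(x_n)=\sqrt d\,F'(t_n)e+o_P(\sqrt d).$$
Thus $u_n=-e+o_P(1)$ for good $n$.

By (10), $F(t-\epsilon_0)>0>F(t+\epsilon_0)$ on the compact set $I$. The kernel sum that approximates $f$ is $O(\sqrt d)$-Lipschitz. With (11), this shows that the attack succeeds for all but $o_P(N)$ good indices. This proves part 1.

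**The three conditions.** Let $z=\sqrt d\,te$ with $t\in I$, so $y=\operatorname{sgn}t$. Then $\hat f(z)=dt\,\psi_N(t)$ and
$$\hat g(z)=\frac{dt}N\sum_n\Phi(x_n',z)\,\psi_N(t_n).$$
Since $|t|\le1$, we have $\vartheta(x,z)\le3\pi/4$ for every $x$. Hence $\pi c_1/4\le\Phi(x,z)\le1$. By (10),
$$y\hat f(z)\ge d|t|\kappa-o_P(d),\qquad y\hat g(z)\ge d|t|\big(\pi c_1\kappa/4-O(\kappa^2)\big)-o_P(d).$$

**Student.** Given the teacher and the clean sample, the terms $y_n^{\rm adv}K(x_n',z)/d$ are independent, uniformly bounded, and uniformly Lipschitz in $t$. So Lemma B.1(a) gives, uniformly over $t\in I$,
$$g(z)=\frac1{2N}\sum_n\big[K(\iota x_n+\epsilon u_n,z)-K(\iota x_n-\epsilon u_n,z)\big]+o_P(d).$$
By Lemma A.1(a), every bracket is at most $6\epsilon_0d$ in absolute value. For good $n$, the bracket equals
$$dt\,\big[\Gamma(\iota t_n-\epsilon_0)-\Gamma(\iota t_n+\epsilon_0)\big]+o_P(d),\qquad\Gamma(t')=t'\Phi_1(t',t).$$
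Almost everywhere, $\Gamma'(t')\ge\pi c_1/4-c_1|t'|/(1+t'^2)\ge c_1/4$. Since $|t|\ge1/2$,
$$y\,g(z)\le-\epsilon_0d\,\big(c_1/8-O(\kappa)\big)+o_P(d).$$
This proves part 2. ∎
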